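# The parallel complexity of the general system of finite variational inequalities in low dimension: a cube-root algorithm and a nearly matching lower bound

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many rounds of simultaneous operator evaluations are needed to solve a cyclic system of $M$ variational inequalities on a compact convex subset of $\mathbb R^d$. The operators are $\beta_l$-inverse-strongly monotone and the step sizes satisfy $\lambda_l\le(2-\zeta)\beta_l$, where $0<\zeta\le1$. One sweep through the system takes $M$ rounds. We give a randomized algorithm that solves it approximately in $(M/\zeta)^{1/3}$ rounds, up to a polynomial in $d$ and logarithmic factors. It uses polynomially many evaluations and arithmetic operations; the arithmetic is not counted as rounds. For $M^{-1/2}\le\zeta\le1$, we prove that no algorithm with polynomially many evaluations achieves a smaller exponent, even when $d$ is polylogarithmic in $M$.

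## 1 Introduction

In what follows, $C$ is a nonempty compact convex subset of the Euclidean space $\mathbb R^d$, $P_C$ is the metric projection onto it, and $\mathbb B$ is the closed unit ball.

Given $A_l:C\to\mathbb R^d$ and $\lambda_l>0$, the *general system of finite variational inequalities* asks for $(x_1^*,\dots,x_M^*)\in C^M$ such that, with $x_{M+1}^*=x_1^*$,

$$\langle\lambda_lA_lx_l^*+x_{l+1}^*-x_l^*,\;x-x_{l+1}^*\rangle\ge0,\qquad\forall x\in C,\quad l=1,\dots,M.\tag{1}$$

For $M=1$ this is the classical variational inequality, and the case $M=2$ was studied in [1,2]. If $A_l=I-P_{C_l}$ with $C_l\subset C$ and $\lambda_l=1$, the solutions are the cycles of the method of periodic projections [3].

A mapping $A$ is *$\beta$-inverse-strongly monotone* if $\langle Ax-Ay,x-y\rangle\ge\beta\|Ax-Ay\|^2$. We assume that each $A_l$ has this property with constant $\beta_l>0$ and that, for a known $\zeta\in(0,1]$,

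$$0<\lambda_l\le(2-\zeta)\beta_l.\tag{2}$$

Put $G_l=P_C(I-\lambda_lA_l)$. Then (1) says that $x_{l+1}^*=G_lx_l^*$. We call $(z_1,\dots,z_M)\in C^M$ an *$\varepsilon$-solution* if

$$\sum_{l=1}^M\|z_{l+1}-G_lz_l\|\le\varepsilon,\qquad z_{M+1}=z_1.$$

For $0<\rho\le1$, we call a mapping $T$ *$\rho$-firm* if

$$\|Tx-Ty\|^2+\rho\|(I-T)x-(I-T)y\|^2\le\|x-y\|^2.$$

These are the $1/(1+\rho)$-averaged mappings, and $\rho=1$ gives the firmly nonexpansive ones.

In 2012, Kumam and Katchang [4] formulated (1) in Hilbert space. For $\lambda_l\in(0,2\beta_l)$, they treated it by a shrinking projection method in which every iteration computes

$$w_n=G_MG_{M-1}\cdots G_1u_n.\tag{3}$$

Each factor in (3) waits for the preceding one. To ask whether this waiting is necessary, we use the model of Nemirovski [5]. In one *round*, an algorithm chooses a batch of pairs $(l,x)$ and then receives all the values $A_lx$. The step sizes and $P_C$ are available to it.

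Computing the orbit of a long composition in few rounds is the subject of time-parallel integration [6]. Kung [7] showed that exact nonlinear rational recurrences admit essentially no speedup. The recent guarantees in [8,9] rest on contraction-type hypotheses, which (2) does not provide. Multigrid methods have been applied to gradient and proximal iterations in [10]. In the other direction, the lower bounds of [5,11] for parallel convex minimization require a dimension larger than the number of rounds.

In this article we determine the exponent of $M$ in low dimension. The system (1) can be solved in about $(M/\zeta)^{1/3}d^5$ rounds with polynomially many evaluations (Theorem 3.2). For $\zeta\ge M^{-1/2}$, any algorithm with polynomially many evaluations needs $(M/\zeta)^{(1-\delta)/3}$ rounds, already in dimension $(\log M)^{c(\delta)}$ (Theorem 3.3). The upper bound counts rounds of evaluations only, since the algorithm does sequential arithmetic between them. We do not determine the best dependence on $d$.

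The algorithm builds on Peaceman–Rachford splitting [12], Fitzpatrick's function [13], randomized smoothing [11,14,15], and a doubling device from online learning [16]. Its main new ingredient is Lemma 2.4. The lower bound uses hidden random directions as in [5], and rotation by many small projections as in [17]. Its new ingredient is a recursion that reuses the same coordinates.

## 2 Preliminaries

For standard facts about projections and monotone operators, see [18].

**Lemma 2.1.** *Under (2), $T_l=G_lP_C$ is $\zeta/4$-firm on $\mathbb R^d$.*

*Proof.* The mapping $P_C$ is $1$-firm. The mapping $I-\lambda_lA_l$ is $\zeta/2$-firm on $C$, because $(2\beta_l-\lambda_l)/\lambda_l\ge\zeta/2$. Add the inequalities for the three factors and use $\|\sum v_i\|^2\le(\sum\rho_i^{-1})\sum\rho_i\|v_i\|^2$. ∎

**Lemma 2.2.** [19] *Let a ball of radius $r$ be contained in $R\mathbb B$. Suppose that an oracle, given $c$, either stops or returns $g\ne0$ such that $\{z:\langle g,z-c\rangle\le0\}$ contains that ball. Then Vaidya's method reaches a stop in $O(d\log(2dR/r))$ calls, with polynomially many arithmetic operations.*

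The next lemma is an inexact version of the method of [20].

**Lemma 2.3.** *Let $T:\mathbb R^d\to\mathbb R^d$ be nonexpansive with a fixed point $x^*\in R\mathbb B$, and let $0<\varepsilon\le R$. A point $c$ with $\|c-Tc\|\le\varepsilon$ can be found from $O(d\log(2dR/\varepsilon))$ successive values of $T$ on $2R\mathbb B$, each with error at most $\eta=\varepsilon^2/(100R)$.*

*Proof.* If $\|c\|>2R$, return $g=c$. Otherwise let $g$ be the computed value of $c-Tc$, and stop if $\|g\|\le\varepsilon/2$. If we do not stop, nonexpansiveness gives

$$\langle g,c-x^*\rangle\ge\tfrac12(\|g\|-\eta)^2-3R\eta\ge\tfrac14\|g\|^2.$$

Thus every cut retains $x^*+(\varepsilon/8)\mathbb B$, and Lemma 2.2 applies. ∎

Let $F$ be $\mu$-strongly monotone and $\mu'$-Lipschitz, and let $X$ be $\mathbb B$ or $\mathbb R^d$. The solution of the variational inequality for $F$ on $X$ is the fixed point of $P_X(I-\mu\mu'^{-2}F)$, a contraction of ratio at most $1-\mu^2/(2\mu'^2)$. Hence Lemma 2.3 also approximates this solution in norm.

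We next attach affine models to a $\rho$-firm mapping $T$ on $\mathbb R^d$. Let

$$\Gamma=\Big\{(y,a)=\Big(\frac{x+Tx}2,\frac{x-Tx}2\Big):x\in\mathbb R^d\Big\}.$$

Any two points of $\Gamma$ satisfy

$$\langle a-a',y-y'\rangle\ge\rho\|a-a'\|^2.\tag{4}$$

Fix $N\ge1$ and put

$$\kappa=\frac1{2\rho N},\qquad\tau=\frac{6d}N,\qquad\nu=\frac{\kappa\tau^2}4=\frac{9d^2}{2\rho N^3}.$$

For each $p$, the equation

$$\frac{x+Tx}2+\frac{x-Tx}{2\kappa}=p\tag{5}$$

has a unique solution, since its left side is $\min\{1,1/\kappa\}$-strongly monotone and $\max\{1,1/\kappa\}$-Lipschitz. Let $(y(p),a(p))$ be the corresponding point of $\Gamma$. With $\theta$ uniform on the unit sphere, define

$$\bar y(p)=\mathbb E\,y(p+\tau\theta),\qquad\bar a(p)=\mathbb E\,a(p+\tau\theta),\qquad Z(p)=\frac d{\kappa\tau}\mathbb E\big[a(p+\tau\theta)\theta^{\mathsf T}\big].$$

By (4), $y(\cdot)$ is nonexpansive and $1/(4N)$-strongly monotone, and $a(\cdot)$ is $(\rho+1/\kappa)$-inverse-strongly monotone. Averaging preserves these properties, and $\bar y(p)+\bar a(p)/\kappa=p$. Therefore $\bar A=\bar a\circ\bar y^{-1}$ is well defined and $\rho$-inverse-strongly monotone.

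By the divergence theorem, $Z(p)$ is the derivative of the average of $a/\kappa$ over $p+\tau\mathbb B$. That average is firmly nonexpansive, so

$$\langle Z(p)v,v\rangle\ge\|Z(p)v\|^2.\tag{6}$$

A *model* is a monotone affine mapping. For $y=\bar y(p)$, define the model

$$L_y(z)=\bar Ay+\kappa Z(p)(z-y).$$

Fix $(y^*,a^*)\in\Gamma$ with $y^*\in\mathbb B$. The *defect* of a model $L$ is the following localized Fitzpatrick gap:

$$V(L)=\max_{u\in\mathbb B}\langle a^*-L(y^*+u),u\rangle.$$

It is convex in $L$, and $0\le V(L)\le\|L(y^*)-a^*\|$.

**Lemma 2.4.** *For $y\in\mathbb B$, put $\Psi(y)=\langle\bar Ay-a^*,y-y^*\rangle+\nu$. Then $\Psi(y)\ge0$ and*

$$V(L_y)\le\nu+N\Psi(y).$$

*If $\nu\le1$, then also $\|L_y(y^*)-a^*\|\le4/\rho$.*

*Proof.* Write $y=\bar y(p)$, $Z=Z(p)$, $\Psi=\Psi(y)$, $\alpha=\bar Ay-a^*$ and $\xi=y-y^*$. Put

$$\alpha'=a(p+\tau\theta)-\bar a(p),\qquad\xi'=y(p+\tau\theta)-\bar y(p).$$

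Since $\xi'+\alpha'/\kappa=\tau\theta$, we have $\langle\alpha',\xi'\rangle\le\nu$. By (4),

$$X:=\Psi+\langle\alpha,\xi'\rangle+\langle\alpha',\xi\rangle\ge\langle\alpha+\alpha',\xi+\xi'\rangle\ge\rho\|\alpha+\alpha'\|^2.$$

Taking expectations gives $\Psi\ge\rho\|\alpha\|^2$. Moreover,

$$\mathbb E[\theta X]=\frac\tau d\,g,\qquad\text{where }g=(I-Z^{\mathsf T})\alpha+\kappa Z^{\mathsf T}\xi.$$

As $X\ge0$, we have $\|\mathbb E[\theta X]\|\le\mathbb EX=\Psi$. Hence $\|g\|\le N\Psi/6$.

For $u\in\mathbb B$, put $v=u-\xi$, so that $\|v\|\le3$. By (6),

$$\begin{aligned}\langle a^*-L_y(y^*+u),u\rangle&=-\langle\alpha+\kappa Zv,\xi+v\rangle\\&=\nu-\Psi-\langle g,v\rangle-\langle\alpha,Zv\rangle-\kappa\langle Zv,v\rangle\\&\le\nu+\frac{N\Psi}2+\frac{\|\alpha\|^2}{4\kappa}\le\nu+N\Psi.\end{aligned}$$

If $\nu\le1$, then $\rho\|\alpha\|^2\le2\|\alpha\|+1$, so $\|\alpha\|\le3/\rho$. Thus $\|\alpha-\kappa Z\xi\|\le3/\rho+2\kappa\le4/\rho$. ∎

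The remaining lemmas serve the lower bound. For a closed convex cone $K$ with polar $K^\circ$, put $Q_K=I-P_K$ and $R_K=I-2Q_K$. By Moreau's theorem, $p=P_Kx$ and $q=Q_Kx$ are characterized by

$$x=p+q,\qquad p\in K,\qquad q\in K^\circ,\qquad p\perp q.$$

**Lemma 2.5.** *Let $W$ be a subspace and $e\perp W$ a unit vector. Let $w,w'\in W$, $0\le g<g'$ and $t>0$ satisfy*

$$t^2=g'^2-g^2=\|w\|^2-\|w'\|^2.$$

*In $W\oplus\mathbb Re$, put $K^0=\{y+se:(g'-g)s\ge t\|y\|\}$. There is a closed convex cone $K$ in this space such that*

1. *$R_K(w+ge)=w'+g'e$;*
2. *$P_K(y+se)=P_{K^0}(y+se)$ whenever $y\in W$ and $|\langle y,w\rangle|+|\langle y,w'\rangle|\le t\|y\|$.*

*Proof.* Put $\xi=w+ge$ and $\xi'=w'+g'e$, so that $\xi+\xi'\perp\xi-\xi'$. Let $K$ be the closed convex cone generated by $\xi+\xi'$ and $\{z\in K^0:\langle z,\xi-\xi'\rangle\le0\}$. Then $\xi-\xi'\in K^\circ$, which proves part 1.

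For part 2, let $y+se=p+q$ be the Moreau decomposition for $K^0$, whose polar is $\{y+se:-(g+g')s\ge t\|y\|\}$. By rotational symmetry, the $W$-components $p_W$ and $q_W$ are multiples of $y$. Hence

$$\langle p,\xi-\xi'\rangle\le t\|p_W\|-(g'-g)\langle p,e\rangle\le0,$$

$$\langle q,\xi+\xi'\rangle\le t\|q_W\|+(g+g')\langle q,e\rangle\le0.$$

Thus $p\in K$ and $q\in K^\circ$. ∎

We extend both cones by adding the orthogonal complement of $W\oplus\mathbb Re$. We call $K$ a *gate* on $W$ with *pole* $e$, and $K^0$ its *public cone*. The *toll* of the gate is $t^2/\|w\|^2$.

**Lemma 2.6.** *Fix $y\ne0$.*

1. *Let the coordinates of $w\ne0$ have independent uniform signs and fixed absolute values, each at most $\|w\|/\sqrt D$. Then for $\sigma>0$,*
$$\mathbb P\big(|\langle w,y\rangle|\ge\sigma\|w\|\|y\|\big)\le2\exp(-D\sigma^2/2).$$
2. *Let $e_{i,s}$ ($i\le m$, $s\le b$) be orthonormal. Let $w=\sum_ic_ie_{i,s_i}$, with independent uniform $s_i$ and fixed $c_i$ satisfying $c_i^2\le4\|w\|^2/m$. Then*
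$$\mathbb P\big(|\langle w,y\rangle|>2b^{-1/2}\|w\|\|y\|\big)\le2\exp(-m/(8b)).$$

*Proof.* By Hoeffding's inequality [21], a sum of independent variables with ranges of lengths $\ell_i$ deviates from its mean by $t$ or more with probability at most $2\exp(-2t^2/\sum\ell_i^2)$. In part 1, $\sum\ell_i^2\le4\|w\|^2\|y\|^2/D$. In part 2, $\sum\ell_i^2\le16\|w\|^2\|y\|^2/m$ and $\|\mathbb Ew\|=b^{-1/2}\|w\|$. ∎

**Lemma 2.7.**

1. *Let $K_1,\dots,K_n$ be closed convex cones and $\lambda\in[1,2]$. Let $x_0=\tilde x_0$, $\tilde x_i=R_{K_i}\tilde x_{i-1}$ and $x_i=(I-\lambda Q_{K_i})x_{i-1}$. Then*
$$\|x_n-\tilde x_n\|^2\le(2-\lambda)\sum_i\|Q_{K_i}\tilde x_{i-1}\|^2.$$
2. *For $m\ge3$ and $\zeta\in(0,1]$, there are angles $\phi_1,\dots,\phi_m$ and $\lambda\in[1,2]$, with $2-\lambda\le20\zeta/m$, such that the following holds for every closed convex cone $K$. If*
$$C_i=\{(z_1,z_2):z_1\sin\phi_i-z_2\cos\phi_i\in K\},$$
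*then the mappings $I-(2-\zeta)Q_{C_i}$, applied in order, send $(x,0)$ to $(x-\lambda Q_Kx,0)$. A value of $Q_{C_i}$ is determined by one value of $Q_K$.*

*Proof.* (1) Consider one step. Let $x=p+q$ and $\tilde x=\tilde p+\tilde q$ be the Moreau decompositions, and put $\Delta=q-\tilde q$ and $v=x-\tilde x-\lambda\Delta$. The new difference is $v+(2-\lambda)\tilde q$. Since $Q_K$ is firmly nonexpansive and $\langle p-\tilde p,\tilde q\rangle\le0$,

$$\|v\|^2\le\|x-\tilde x\|^2-\lambda(2-\lambda)\|\Delta\|^2,\qquad\langle v,\tilde q\rangle\le(\lambda-1)\|\Delta\|\|\tilde q\|.$$

Maximizing over $\|\Delta\|$ shows that the squared difference increases by at most $(2-\lambda)\|\tilde q\|^2/\lambda$.

(2) Choose $\omega\in(0,\pi/m]$ with $\omega+\arctan((1-\zeta)\tan\omega)=\pi/m$. Put $\alpha_i=i\pi/m$ and $\phi_i=\alpha_{i-1}+\omega$. Since $C_i$ is a rotated cylinder over $K$,

$$Q_{C_i}(z_1,z_2)=(q_i\sin\phi_i,-q_i\cos\phi_i),\qquad q_i=Q_K(z_1\sin\phi_i-z_2\cos\phi_i).$$

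Let $x=p+q$ be the Moreau decomposition, and let $c=(1-\zeta(2-\zeta)\sin^2\omega)^{1/2}$. We claim that after $i$ steps the point is $(p,0)+c^i(q\cos\alpha_i,q\sin\alpha_i)$. If this holds for $i-1$, then $\sin\phi_i\ge0$ gives

$$q_i=Q_K(p\sin\phi_i+c^{i-1}q\sin\omega)=c^{i-1}q\sin\omega.$$

So step $i$ acts on $(\cos\alpha_{i-1},\sin\alpha_{i-1})$ as the relaxed projection onto the line of angle $\phi_i$. This turns the vector by $\pi/m$ and multiplies its length by $c$, which proves the claim. Take $\lambda=1+c^m$, and note that $1-c^m\le m(1-c^2)\le20\zeta/m$. ∎

## 3 Main results

We first compute an orbit such as (3). Here a round is a batch of evaluations of the mappings $T_l$.

**Theorem 3.1.** *Let $T_1,\dots,T_M$ be $\rho$-firm mappings of $\mathbb R^d$, and let $x_l=T_lx_{l-1}$. Suppose that $\rho$, $x_0$ and $R\ge\max_l\|x_l-x_0\|$ are given. Let $0<\varepsilon\le R$, $0<\gamma<1$ and $\ell=\log(2MdR/(\rho\varepsilon))$. There is a randomized algorithm that, with probability at least $1-\gamma$, computes every $x_l$ within $\varepsilon$ in*

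$$O\big((M/\rho)^{1/3}d^4\ell^6\big)$$

*rounds. Its numbers of evaluations and arithmetic operations are polynomial in $M,d,1/\rho,\ell$ and $\log(1/\gamma)$.*

*Proof.* It suffices to halve a given error bound, and to repeat this $O(\ell)$ times starting from the constant approximation $x_0$. Translating the arguments and values of a mapping, and rescaling both by a common factor, preserves $\rho$-firmness. We may therefore assume that $x_0=0$ and $\|x_l\|\le1$, and we must reach error $1/2$.

Put

$$N=(900Md^2/\rho)^{1/3},\qquad n=\Big\lceil\log_2\frac5{\rho\nu}\Big\rceil,\qquad S=\lceil8(n+1)N\rceil,$$

so that $\nu=1/(200M)$. Apply the construction of Section 2 to each $T_l$, with

$$y_l^*=\tfrac12(x_{l-1}+x_l),\qquad a_l^*=\tfrac12(x_{l-1}-x_l).$$

These unknown points enter only the analysis.

The algorithm works in *epochs* of $S$ iterations. During an epoch, each index $l$ has a fixed model $L_l$, which is zero in the first epoch. It also has variables $h_l$ and $u_l$, set to $\nu$ and $0$ when the epoch begins. Let $B_l$ be the linear part of $L_l+h_lI$, and put

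$$\hat L_l(z)=L_l(z)+h_lz+(B_l+B_l^{\mathsf T})u_l.$$

An iteration has three parts.

**(a)** Set $\hat x_0=0$. For $l=1,\dots,M$, let $\hat y_l$ solve the variational inequality on $\mathbb B$ for
$$z\mapsto z+\hat L_l(z)-\hat x_{l-1},$$
and set $\hat x_l=2\hat y_l-\hat x_{l-1}$.

**(b)** Simultaneously for all $l$, let $y_l$ solve the variational inequality on $\mathbb B$ for
$$z\mapsto\bar A_lz-\hat L_l(\hat y_l)+B_l^{\mathsf T}(z-\hat y_l),$$
and record the model $L_{y_l}$ of $T_l$.

**(c)** Add $\hat y_l-y_l$ to $u_l$. If now $\|u_l\|\ge2$ and $h_l<2^n\nu$, double $h_l$ and reset $u_l$ to $0$.

At the end of the epoch, replace $L_l$ by the average of its $S$ recorded models. Run $\lceil\log_2(1/\nu)\rceil+1$ epochs, and output the averages of the $\hat x_l$ over the last one. Only part (b) evaluates the mappings.

The analysis has five steps. We omit $l$ when it is fixed.

**Step 1.** We show that an iteration can be performed accurately enough in $O(d^3\ell^3)$ rounds.

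For the computed points $\hat y,y\in\mathbb B$, define

$$\hat a=\hat x_{l-1}-\hat y,\qquad a=\hat L(\hat y)+B^{\mathsf T}(\hat y-y).$$

We require only that

$$\langle\hat a-\hat L(\hat y),\hat y-z\rangle\ge-\nu,\qquad\langle a-\bar Ay,y-z\rangle\ge-\nu,\qquad\forall z\in\mathbb B,\tag{7}$$

and that the recorded model $L'$ be monotone and within $\nu$ of $L_y$ on $2\mathbb B$. Lemma 2.4 then gives

$$V(L')\le2\nu+N\Psi(y),\qquad V(L')\le\|L'(y^*)-a^*\|\le5/\rho.\tag{8}$$

In this step, "polynomial" refers to $Md/\rho$. By (6) and (8), all models have polynomially bounded coefficients. Also $\|T_l0\|\le2$, $\|u\|\le2S$, $\|\hat x_l\|\le2M$ and $\nu\le h\le10/\rho$. Thus inverse-polynomial accuracy in (a) and (b) gives (7).

We apply Lemma 2.3 at three nested levels:

- The $h$-strongly monotone problem (b) is solved from values of $\bar A$.
- The value $\bar Az=\kappa(p-z)$ is obtained by solving the $1/(4N)$-strongly monotone equation $\bar y(p)=z$.
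- A value of $\bar y$ or $Z$ is estimated by a sample mean, solving (5) for all samples simultaneously.

At each level, the Lipschitz constant, the reciprocal of the monotonicity constant and the norm of the solution are polynomially bounded. Hence each level takes $O(d\ell)$ successive calls of inverse-polynomial accuracy. By Hoeffding's inequality, sample sizes within the stated work bound make all estimates of the whole algorithm accurate with probability at least $1-\gamma$.

Adding a small multiple of $I$ to the estimate of $Z$ makes $L'$ monotone. Part (a) is solved by Lemma 2.3 without evaluations.

**Step 2.** We derive a telescoping identity.

Put

$$\psi=\langle a-a^*,y-y^*\rangle,\qquad\hat\psi=\langle\hat L(\hat y)-a^*,\hat y-y^*\rangle,$$

$$\Phi_h(u)=\langle a^*-L(y^*+u)-h(y^*+u),u\rangle.$$

With $v=\hat y-y$, and with $u$ and $h$ taken before the update (c), expansion gives

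$$\psi-\hat\psi=\langle a^*-\hat L(y^*),v\rangle-\langle Bv,v\rangle=\Phi_h(u+v)-\Phi_h(u).\tag{9}$$

**Step 3.** We show that, over one epoch,

$$\sum(\psi-\hat\psi)\le4(n+1)V(L)+\nu.\tag{10}$$

The function $u\mapsto\langle a^*-L(y^*+u),u\rangle$ is concave and vanishes at $0$. Writing $V=V(L)$, we obtain

$$\Phi_h(u)\le\max\{1,\|u\|\}V+h(\|u\|-\|u\|^2).$$

Split the epoch into segments on which $h$ is constant. By (9), a segment contributes $\Phi_h(u)$, where $u$ is its final value before any reset.

At most $n$ segments end with a doubling. For these $2\le\|u\|\le4$, because $\|v\|\le2$. Each therefore contributes at most $4V-2h$.

In the remaining segment, either $\|u\|<2$ or $h=2^n\nu\ge5/\rho\ge V$. In both cases it contributes at most $2V+h$. If there was no doubling, then $h=\nu$. Otherwise the term $h$ is cancelled by the term $-2(h/2)$ of the preceding segment. This proves (10).

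**Step 4.** We sum over the indices.

Put $e_l=\hat x_l-x_l$. Then $e_{l-1}=(\hat y-y^*)+(\hat a-a^*)$ and $e_l=(\hat y-y^*)-(\hat a-a^*)$. Taking $z=y^*$ in (7), we get

$$\tfrac14(\|e_l\|^2-\|e_{l-1}\|^2)\le-\hat\psi_l+\nu,\qquad\Psi_l(y_l)\le\psi_l+2\nu.$$

Let $\mathcal V=\sum_{l=1}^MV_l(L_l)$, and let $\operatorname{av}$ denote the average over the epoch. Since $e_0=0$, (10) gives, for every $m\le M$,

$$\tfrac14\operatorname{av}\|e_m\|^2+\sum_{l\le m}\operatorname{av}\Psi_l(y_l)\le\frac{\mathcal V}{2N}+4M\nu.\tag{11}$$

Every term on the left is nonnegative.

**Step 5.** We show that the output has error at most $1/2$.

By convexity of the defect, (8), and (11) with $m=M$, the total defect in the next epoch satisfies

$$\mathcal V^+\le2M\nu+N\Big(\frac{\mathcal V}{2N}+4M\nu\Big)\le\frac{\mathcal V}2+6NM\nu.$$

Initially $\mathcal V=\sum\|a_l^*\|\le M$. Hence $\mathcal V\le M\nu+12NM\nu\le13NM\nu$ in the last epoch. There (11) yields

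$$\|\operatorname{av}e_m\|^2\le\operatorname{av}\|e_m\|^2\le42M\nu<\tfrac14.$$

There are $O(\ell)$ halvings, each with $O(\ell)$ epochs of $O(N\ell)$ iterations. By Step 1, the total is $O(Nd^3\ell^6)$ rounds. ∎

**Theorem 3.2.** *Let $C\subset\mathbb R^d$ be nonempty, compact and convex, with diameter at most a given $R$. Let each $A_l$ be $\beta_l$-inverse-strongly monotone, and assume (2). Let $0<\varepsilon\le R$ and $\ell=\log(2MdR/(\zeta\varepsilon))$. There is a randomized algorithm that, with probability at least $0.99$, finds an $\varepsilon$-solution of (1) in*

$$O\big((M/\zeta)^{1/3}d^5\ell^7\big)$$

*rounds. Its numbers of evaluations, projections and arithmetic operations are polynomial in $M,d,1/\zeta$ and $\ell$.*

*Proof.* We may assume that $0\in C$. Put $T_l=G_lP_C$ and $\mathcal P=T_M\cdots T_1$. By Brouwer's theorem, $\mathcal P$ has a fixed point in $C$. By Lemma 2.3, $O(d\ell)$ approximate values of $\mathcal P$ give a point $c$ with $\|c-\mathcal Pc\|\le\varepsilon/2$. Lemma 2.1 and Theorem 3.1 supply these values, with radius $3R$ and with the failure probability divided among the calls.

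Put $z_1=P_Cc$. Since $\mathcal Pz_1=\mathcal Pc\in C$, we have $\|z_1-\mathcal Pz_1\|\le\varepsilon/2$. Compute the orbit of $z_1$ within $\varepsilon/(4M)$, and project it onto $C$ to obtain $z_2,\dots,z_M$. The total residual is at most $\varepsilon/2+2M\cdot\varepsilon/(4M)=\varepsilon$. ∎

**Theorem 3.3.** *For every $\delta\in(0,1)$ there are $c$ and $M_0$ with the following property. Let*

$$M\ge M_0,\qquad d\ge(\log M)^c,\qquad M^{-1/2}\le\zeta\le1.$$

*There is a random system (1) satisfying (2), with $C=\mathbb B$, $\beta_l=1$ and $A_l=I-P_{C_l}$ for closed convex sets $C_l\subset\mathbb R^d$, such that every randomized algorithm using at most*

$$(M/\zeta)^{(1-\delta)/3}\ \text{ rounds}\qquad\text{and}\qquad M^{\log M}\ \text{ evaluations}$$

*finds a $1/4$-solution with probability at most $1/M$.*

*Proof.* Logarithms are natural. Put

$$n=\lceil(\log M)^{3/\delta}\rceil,\qquad\Lambda=\lceil2\log^2M\rceil,\qquad k=\lceil4\log(4n)\rceil,$$

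$$b=192n,\qquad r=1536\Lambda,\qquad D=64kn^2\Lambda,\qquad\epsilon_1=\frac1{12n},\qquad\epsilon_2=\frac1{8kn^2}.$$

Let $F=(M/\zeta)^{1/3}$, let $J$ be the least integer with $n^J>F^{1-\delta}$, and put $N=n^J$. We proceed in five steps.

**Step 1.** We construct a random list of gates.

A *register* is a coordinate subspace of dimension $D$. A *key* in it is a uniform element of $\{\pm D^{-1/2}\}^D$. The *energy* of a vector is its squared norm. For each $j=1,\dots,J$, reserve a separate workspace $Y^j\oplus H^j$. Here $Y^j$ is the orthogonal sum of registers $X^j_{a,s}$, and $H^j$ has an orthonormal basis $e^j_{i,a,s}$, where $i\le n$, $a\le r$ and $s\le b$.

A *relay of level $j$* has a register $X$, a pole $e$, independent input and output keys $v,v'\in X$, and a starting time $t$. It is a list of gates acting on $X\oplus\mathbb Re$ and the workspaces of levels at most $j$, whose reflections together send

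$$v\longmapsto\sqrt{1-1/n}\;v'+e/\sqrt n.\tag{12}$$

This action is positively homogeneous, and it leaves all other coordinates unchanged.

We specify the relay's own gates by following the orbit of $v$. Each has pole $e$, and its $w$ and $g$ are the current components of the orbit. It remains to give $W$ and $w'$. Below, $\propto$ denotes a positive multiple, which the toll determines.

A relay of level $0$ is one gate on $X$, with $w'=\sqrt{1-1/n}\,v'$.

For $j\ge1$, draw independent uniform *selectors* $s(q,i,a)\in\{1,\dots,b\}$ for $q\le k$, $i\le n$ and $a\le r$. For every $(q,i,a,s)$, take an independent relay of level $j-1$ with register $X^j_{a,s}$, pole $e^j_{i,a,s}$ and starting time $t+(i-1)n^{j-1}$. Let $I_{q,i}$ be the sum over $a$ of the input keys of the relays $(q,i,a,s(q,i,a))$. The list is as follows.

1. A gate on $X\oplus Y^j$ with toll $\epsilon_2$ and $w'\propto I_{1,1}$.
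2. For $q=1,\dots,k$, a *pass* consisting of:
   - For $i=1,\dots,n$, all $rb$ relays $(q,i,\cdot,\cdot)$, followed by one gate with toll $\epsilon_2$. For $i<n$, this gate is on $Y^j$ and has $w'\propto I_{q,i+1}$. For $i=n$, it is on $X\oplus Y^j$ and has $w'\propto v'$.
   - A *recycling gate* on $H^j\oplus Y^j$. For $q<k$, it has toll $\epsilon_1$ and $w'\propto I_{q+1,1}$. For $q=k$, it has $w'=0$.
3. A gate on $X$ with $w'=\sqrt{1-1/n}\,v'$.

Thus the energy lost by the inner relays lands on randomly selected poles. There it is again hard to guess, and so it can be reused.

**Step 2.** We verify (12) by induction and bound the size of a relay.

Unselected inner relays receive zero and return zero. Suppose that a pass starts with energy $E$ in $Y^j$. By induction, the selected pole with indices $(i,a)$ receives energy

$$\frac E{nr}\big[(1-1/n)(1-\epsilon_2)\big]^{i-1}.\tag{13}$$

These numbers lie between $E/(4nr)$ and $E/(nr)$. Their sum is at most $E(1-(1-1/n)^n)\le3E/4$. So pass $q$ starts with energy at most $(3/4)^{q-1}$.

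Before the last gate, the pole $e$ has therefore received at most

$$(kn+1)\epsilon_2+3\epsilon_1+(3/4)^k\le\frac3{4n}.$$

All the remaining energy is in $X$, along $v'$. Hence the last gate is well defined, its toll is at least $1/(4n)$, and (12) holds.

None of these energies depends on the keys or selectors, so the public cones are deterministic. Recycling gates have toll at least $\epsilon_1$, and all gates have toll at least $\epsilon_2$.

Let $m_j$ be the number of gates in a relay of level $j$. Let $\Xi_j$ be the sum of $\|Q_K\tilde x\|^2$ over its gates $K$, where $\tilde x$ is the point of the orbit of $v$ that enters $K$. The relay has $kn+k+2$ gates of its own, so

$$m_j=kn+k+2+knrb\,m_{j-1},\qquad\Xi_j\le kn+k+2+4n\,\Xi_{j-1}.$$

Since $m_0=1$ and $\Xi_0\le1$, we get $m_J\le(2knrb)^J$ and $\Xi_J\le\Xi:=(8kn)^J$. Now $k^2\Lambda=o(n^\delta)$. Hence, for large $M$,

$$m_J\le N^{2+\delta},\qquad m_J\Xi\le N^{3+\delta}.\tag{14}$$

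Take one relay of level $J$, with starting time $0$ and keys $v,v'$. Its dimension is $d_0=D+1+Jrb(D+n)$. As $J\le\log M$, we have $2d_0\le(\log M)^c$ for a suitable $c=c(\delta)$.

**Step 3.** We turn this relay into a system (1).

Apply part 2 of Lemma 2.7 to every gate, with $m=\max\{3,\lceil320\zeta\Xi\rceil\}$. This gives cones $C_l$ in $\mathbb R^{2d_0}$, which we extend cylindrically to $\mathbb R^d$. We have $M^{1/3}\le F\le M^{1/2}$ and $N\le nF^{1-\delta}$. By (14), for large $M$ the number of cones is at most

$$3N^{2+\delta}+320\zeta N^{3+\delta}\le323\,n^4MF^{-\delta}\le M-1.$$

Pad the list to length $M-1$ with copies of $\mathbb R^d$, and take $\lambda_l=2-\zeta$ for $l<M$. Finally, let $C_M=\{v\}$ and $\lambda_M=1$.

For $l<M$, the mapping $I-\lambda_lA_l$ is nonexpansive and fixes $0$, so it agrees with $G_l$ on $\mathbb B$. The mapping $G_M$ is constant. Thus (1) has a unique solution, with $x_1^*=v$ and $x_M^*=G_{M-1}\cdots G_1v$.

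By Lemma 2.7, $x_M^*$ is within $(20\zeta\Xi/m)^{1/2}\le1/4$ of the right side of (12). By nonexpansiveness, a $1/4$-solution satisfies $\|z_M-x_M^*\|\le1/4$. Hence the component $z$ of $z_M$ in the top register satisfies $\|z-\sqrt{1-1/n}\,v'\|\le1/2$. Expanding the square gives $2\langle z,v'\rangle\ge\|z\|^2+1/4$, and so

$$z\ne0,\qquad\langle z,v'\rangle\ge\|z\|/2.\tag{15}$$

We give $v$ to the algorithm. Each evaluation of an $A_l$ can then be simulated by at most one projection onto a gate.

**Step 4.** We show that a gate queried too early almost always behaves like its public cone.

In a relay of level $j$ starting at time $t$, assign time $t$ to the input key and the selectors, and time $t+n^j$ to the output key. Assign time $t$ to its recycling gates. For any other gate, the keys occurring in $w$ have a common time, and we assign that time to the gate.

By construction, a gate of time $t$ depends only on keys and selectors of time at most $t+1$. The keys occurring in its $w$ and $w'$ have time at least $t$.

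Consider a gate of time $t$. Condition on all keys and selectors of time less than $t$, and fix a query with $W$-component $y$. Let $\epsilon=\epsilon_1$ for a recycling gate and $\epsilon=\epsilon_2$ otherwise. Each of the inequalities

$$|\langle y,w\rangle|\le\tfrac12\sqrt\epsilon\,\|w\|\|y\|,\qquad|\langle y,w'\rangle|\le\tfrac12\sqrt\epsilon\,\|w\|\|y\|$$

fails with probability at most $2\exp(-\Lambda)$. For the vector $w$ of a recycling gate, this follows from (13) and part 2 of Lemma 2.6, with $nr$ summands. Every other nonzero $w$ or $w'$ is a combination of independent keys in distinct registers. For these, condition also on the selectors and use part 1.

By Lemma 2.5, the gate and its public cone give different answers with probability at most $4\exp(-\Lambda)$.

**Step 5.** We bound the probability of success.

The algorithm has at most $N-1$ rounds. Fix its internal randomness. Consider an auxiliary run in which, during round $i$, every gate of time at least $i$ is replaced by its public cone.

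By induction, everything seen in this run up to round $i$ depends only on keys and selectors of time at most $i$. Step 4 therefore applies to every replaced answer. The true and auxiliary runs differ with probability at most $4M^{\log M}\exp(-\Lambda)$.

The output of the auxiliary run is independent of $v'$, whose time is $N$. By Lemma 2.6, it satisfies (15) with probability at most $2\exp(-D/8)\le2\exp(-\Lambda)$. The true run thus succeeds with probability at most

$$(4M^{\log M}+2)\exp(-\Lambda)\le1/M.\qquad∎$$

## 4 Deduced theorems

We record three special cases.

**Corollary 4.1.** *Let $C_1,\dots,C_M$ be nonempty closed convex subsets of $\mathbb B$, accessible through their projections, and let $0<\varepsilon\le1$. With probability at least $0.99$, one can find points satisfying*

$$\sum_{l=1}^M\|z_{l+1}-P_{C_l}z_l\|\le\varepsilon,\qquad z_{M+1}=z_1,$$

*in $O(M^{1/3}d^5\log^7(2Md/\varepsilon))$ rounds, using polynomially many projections. For $\varepsilon=1/4$ and $\delta,M,d$ as in Theorem 3.3, more than $M^{(1-\delta)/3}$ rounds are necessary if at most $M^{\log M}$ projections are used.*

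*Proof.* Apply Theorem 3.2 with $C=\mathbb B$, $A_l=I-P_{C_l}$ and $\lambda_l=\zeta=1$. For the lower bound, take $\zeta=1$ in Theorem 3.3 and intersect the cones with $\mathbb B$. Since $P_{K\cap\mathbb B}=P_{\mathbb B}P_K$ for a closed convex cone $K$, this preserves the cycle and reveals nothing more. ∎

**Corollary 4.2.** *Let each $T_l$ be either the resolvent of a maximal monotone operator on $\mathbb R^d$, or a step $P_C(I-\lambda_l\nabla f_l)$, where $f_l$ is convex on $\mathbb R^d$ with $1/\lambda_l$-Lipschitz gradient. Given $x_0$, a bound $R$ on the distance of its orbit from $x_0$, and $0<\varepsilon\le R$, all $M$ iterates can be computed within $\varepsilon$ in*

$$O\big(M^{1/3}d^4\log^6(2MdR/\varepsilon)\big)$$

*rounds, with probability at least $0.99$ and polynomially many evaluations.*

*Proof.* Resolvents are $1$-firm. By the Baillon–Haddad theorem [18] and the proof of Lemma 2.1, the gradient steps are $1/2$-firm. Apply Theorem 3.1. ∎

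**Corollary 4.3.** *Suppose that only $0<\lambda_l<2\beta_l$ is assumed, as in [4]. For $\delta,M,d$ as in Theorem 3.3, an algorithm that finds a $1/4$-solution of every such system on $\mathbb B$ with probability at least $1/2$, using at most $M^{\log M}$ evaluations, needs more than $M^{(1-\delta)/2}$ rounds.*

*Proof.* Take $\zeta=M^{-1/2}$ in Theorem 3.3. ∎
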